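# The Deterministic Query Complexity of Near-Optimal Sensor Selection in Large Networks with Curvature Above One

Claude

*Autonomous unpublished manuscript*

**Abstract**—When $k$ of $n$ sensors are selected to maximize a monotone objective with element-wise curvature at most $c$, greedy selection guarantees a fraction $1-e^{-1/c}$ of the optimum with $nk$ evaluations. Randomized greedy selection attains the same fraction in expectation with $O(n\log k)$ evaluations. We prove that this saving requires randomness. For every fixed $c>1$, all sufficiently small $\epsilon\ge0$, all sufficiently large $k$, and all $n\ge k^6$, we show that $\Theta(n\min\{k,1/\epsilon\})$ evaluations are necessary and sufficient to guarantee $1-e^{-1/c}-\epsilon$ deterministically. The lower bound covers every deterministic scheme that accesses the objective through its values, including schemes that evaluate infeasible sets. The hard objectives are mean-square error reductions of a Kalman filter with vector-valued sensors and a state of exponential dimension. The exactly submodular case $c=1$ is not covered.

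## I. Introduction

A fusion center that can read only a few of its sensors must first decide which ones to read. In a large network this decision is itself expensive, because each candidate subset has to be scored. The standard approaches are convex relaxation [1] and greedy selection [2]. For a monotone submodular objective, greedy selection guarantees a fraction $1-1/e$ of the optimum and scores at most $nk$ subsets [3].

The reduction in mean-square error (MSE) is not submodular, and guarantees for it rely on weaker notions [4]. Hashemi, Ghasemi, Vikalo, and Topcu [5] use the element-wise curvature $c$, the largest factor by which the marginal gain of a sensor can grow as other sensors are added. Building on [6], they restrict each greedy step to a random sample and obtain the expected ratio $1-e^{-1/c}-\epsilon$ with $O(n\log(1/\epsilon))$ evaluations; see also [7]. This is almost $k$ times fewer than greedy selection needs. It leaves open whether a deterministic scheme, whose guarantee would hold in every run, can be equally fast.

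Deterministic acceleration has mainly used decreasing thresholds [8], which also apply under bounded curvature [9]. For submodular objectives, Kuhnle [10] and Li et al. [11] brought their cost down to $O(n/\epsilon)$. The dependence on $1/\epsilon$ is exponentially worse than that of sampling.

The available lower bounds do not explain this difference. For constant approximation ratios they are $\Omega(n/k)$ [10], [11], $\Omega(n/\log n)$ when $k$ is proportional to $n$ [11], and $n$ divided by a polylogarithmic factor when $k=o(n)$ [12]. Much larger bounds hold for ratios *above* the greedy guarantee [13], [14], and [15] bounds the number of adaptive rounds. To our knowledge, no superlinear query bound was known for a ratio that greedy selection attains.

In this paper we determine the deterministic query complexity up to constant factors. For fixed $c>1$, small $\epsilon\ge0$, large $k$, and $n\ge k^6$, it is $\Theta(n\min\{k,1/\epsilon\})$. Thus thresholding is optimal for $\epsilon\ge1/k$, and plain greedy selection is optimal for $\epsilon\le1/k$.

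Such a bound cannot come from a distribution that is hard for randomized schemes, so we answer the queries adaptively. The difficulty is that $n/k$ queries of size $k$ already involve every sensor, and all later answers must agree with theirs. We construct corrections that vanish on every past query and yet raise the marginal gains of most sensors. We then hide a valuable set among those sensors. Hiding an optimum goes back to Nemhauser and Wolsey [13], and Harshaw et al. [14] used it for weakly submodular functions. The adaptive corrections, and the way the hidden set is fitted to them, are the new ingredients.

Section II gives the model. Section III relates bounded curvature to the MSE objective and collects the upper bounds. Section IV proves the lower bound, and Section V concludes.

We write $[n]=\{1,\dots,n\}$, $X+j=X\cup\{j\}$, and $x_+=\max\{x,0\}$. The symbol $\triangle$ denotes symmetric difference. For a set function $\phi$ and $j\notin X$, let $\partial_j\phi(X)=\phi(X+j)-\phi(X)$. We read $1/0$ as $\infty$. Asymptotic notation may hide a dependence on $c$.

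## II. System Model and Problem Formulation

Consider one measurement update of a Kalman filter. The state $\mathbf x$ is Gaussian with prediction covariance $\mathbf P\succ0$. Sensor $j$ returns the vector $\mathbf y_j=\mathbf H_j\mathbf x+\mathbf v_j$, where the noises are independent and standard Gaussian. Reading the sensors in $S$ gives
$$
\mathrm{MSE}_S=\mathrm{Tr}\Big[\Big(\mathbf P^{-1}+\sum_{j\in S}\mathbf H_j^\top\mathbf H_j\Big)^{-1}\Big].
$$
As in [5], the goal is to maximize
$$
f(S)=\mathrm{Tr}(\mathbf P)-\mathrm{MSE}_S \tag{1}
$$
over $|S|\le k$. We denote the optimal value by $\mathrm{OPT}$.

A *scheme* accesses the objective only through queries. A query is any set $Q\subseteq[n]$, and its answer is the exact value $f(Q)$. Queries may depend on earlier answers, and all other computation is free. The scheme finally returns a set of at most $k$ sensors. Greedy, lazy, threshold, and local-search methods all fit this description.

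## III. Weak Submodularity and the Cost of Known Schemes

**Definition 1.** For $c\ge1$, the class $\mathcal F_c$ consists of the functions $f:2^{[n]}\to\mathbb R$ with $f(\emptyset)=0$ and
$$
0<\partial_jf(T)\le c\,\partial_jf(S)\qquad\text{for all }S\subseteq T,\ j\notin T.
$$

These are the strictly increasing functions whose maximum element-wise curvature, in the sense of [5], is at most $c$. For $c=1$ they are submodular.

**Definition 2.** $D_c(n,k,\epsilon)$ is the least worst-case number of queries of a deterministic scheme that, for every $f\in\mathcal F_c$, returns $S$ with $f(S)\ge(1-e^{-1/c}-\epsilon)\,\mathrm{OPT}$.

The first proposition shows that every member of $\mathcal F_c$ is a sensor selection objective. Its proof uses a Gaussian version of the secret sharing construction of [16].

**Proposition 1.** *Every strictly increasing $f$ with $f(\emptyset)=0$ has the form (1) for some finite-dimensional state and some vector-valued sensors.*

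*Proof.* See Appendix I. ∎

The next proposition collects the upper bounds. They are known or are direct adaptations of [3], [5], [6], [10], [11].

**Proposition 2.** *Let $f\in\mathcal F_c$.*

1. *Greedy selection attains the ratio $1-e^{-1/c}$ with at most $nk$ queries.*
2. *Randomized greedy selection attains this ratio in expectation with at most $n\ln(4ck)+k$ queries.*
3. *For $0<\epsilon\le1/2$, a deterministic scheme attains $1-e^{-1/c}-\epsilon$ with $O(n/\epsilon)$ queries.*

*Proof.* See Appendix II. ∎

## IV. An Adversary for Deterministic Sensor Selection

By default, the adversary reports marginal gains slightly below those needed for the ratio $1-e^{-1/c}$. It cannot do so indefinitely, since about $n$ such answers at one set would prove that no good solution exists.

We therefore divide the set sizes into $\Theta(\min\{k,1/\epsilon\})$ *windows*. Once $\Omega(n)$ queries have been spent near a window, the adversary *releases* it by adding a bonus that raises the marginal gains there. A scheme needs the bonuses of a constant fraction of the windows to succeed.

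Fix $c>1$ and set
$$
\gamma=\frac1c,\qquad \beta=\frac{1-\gamma}{8},\qquad s=\Big\lceil\frac{10^4}{\beta\gamma^2}\Big\rceil,
$$
$$
\eta=\max\{\epsilon,1/k\},\qquad \lambda=100c\eta,\qquad R=\lceil s\lambda k\rceil,
$$
$$
K=\lceil3ck\ln k\rceil,\qquad d=800kK,\qquad q_0=\Big\lfloor\frac{n}{1600s}\Big\rfloor .
$$
Throughout this section, $n\ge k^6$, $k$ is sufficiently large in terms of $c$, and
$$
\lambda\le\frac1{10s}. \tag{2}
$$
In particular $s\le R\le k/5$. There are $W=\lceil k/R\rceil$ windows. For $0\le i<W$, window $i$ consists of the sizes in $[a_i,a_i+R)$, where $a_i=iR$.

*The record.* The adversary records every query of size at most $K$. A recorded query $Q$ is *near* window $i$ if $a_i<|Q|\le a_i+3R$. A sensor is *heavy* once it lies in $d$ recorded queries, and *light* until then.

The adversary also maintains a graph $G$ on $[n]$. Just before recording $Q$, it joins every two light sensors of $Q$. Hence, at all times, the currently light sensors of each recorded query form a clique, and all degrees are at most $dK$. Let $N(j)$ be the neighborhood of $j$ in the final graph.

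*The bonus.* When window $i$ is released, the following objects are computed from the current record and then frozen.

Let $Y$ be the set of heavy sensors. Start with $Z_i=Y$. As long as some query $Q$ near window $i$ satisfies $1\le|Q\setminus Z_i|\le2s$, add its sensors to $Z_i$. Let $\mathcal D$ consist of $\emptyset$ and the resulting sets $Q\setminus Z_i$, for $Q$ near window $i$. Every nonempty member of $\mathcal D$ has more than $2s$ elements. Define
$$
\Gamma(X)=\min_{D\in\mathcal D}\big|(X\setminus Z_i)\triangle D\big|,
$$
$$
M(X)=|X\cap Y|+\max_{Q\text{ recorded}}\big(|(X\cap Q)\setminus Y|-s\big)_+,
$$
where an empty maximum is $0$. Put
$$
\Psi(X)=\max\{\Gamma(X),\ |X|-a_i-3R\},
$$
$$
\Phi(X)=\max\{0,\ a_i+2R-M(X),\ |X|-M(X)-s\}.
$$
The bonus of window $i$ is
$$
B_i(X)=\min\{R,\ (|X|-a_i)_+,\ \Psi(X),\ \Phi(X)\}. \tag{3}
$$
The first two terms form a ramp across the window. The term $\Psi$ cancels the ramp on past near queries, and $\Phi$ cancels it on past larger queries.

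For a set $\mathcal I$ of released windows, let
$$
B_{\mathcal I}(X)=(|X|-k)_++\sum_{i\in\mathcal I}B_i(X),
$$
$$
u_{\mathcal I}(X)=\exp\Big(-\frac\gamma k\Big[\big(1-\tfrac\lambda2\big)|X|+\lambda B_{\mathcal I}(X)\Big]\Big). \tag{4}
$$
We write $B_*$ and $u_*$ for these functions after all windows have been released.

---

**Algorithm 1** The adversary

1. Start with an empty record, an edgeless graph $G$, and $\mathcal I=\emptyset$.
2. On a query $Q$ with $|Q|>K$, answer $1-1/k+|Q|/k^2$.
3. On a query $Q$ with $|Q|\le K$:
   - Answer $1-\max\{u_{\mathcal I}(Q),1/k\}+|Q|/k^2$.
   - Update $G$ and record $Q$.
   - Release each window $i\notin\mathcal I$ that now has $q_0$ near queries, and add it to $\mathcal I$.
4. After the last query, release all remaining windows.

---

### A. Analysis of the Adversary

We use three lemmas, each of which assumes that at most $nk$ queries are made. Lemma 1 describes the bonuses, Lemma 2 chooses the hidden set, and Lemma 3 makes that set valuable within the curvature bound.

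Call a sensor $j\notin X$ *$i$-free at $X$* if $j\notin Z_i$ and $|X\cap N(j)|<s$.

**Lemma 1.** *For every window $i$:*

1. *$|Z_i|\le n/400$, $0\le B_i\le R$, and $|\partial_jB_i|\le1$.*
2. *$B_i(Q)=0$ for every query $Q$ recorded before the release of window $i$.*
3. *$\partial_jB_i(X)\ge0$ whenever $|X|\notin[a_i,a_i+4R)$.*
4. *If $j$ is $i$-free at $X$, then $\partial_jB_i(X)\ge0$. If also $a_i\le|X|<a_i+R$, then $\partial_jB_i(X)=1$.*

*Proof.* See Appendix III. ∎

**Lemma 2.** *There is a set $O$ of $k$ sensors such that no recorded query contains two members of $O$, no sensor has more than three neighbors in $O$, and $|O\cap Z_i|\le k/200$ for every $i$.*

*Proof.* See Appendix IV. ∎

**Lemma 3.** *For such a set $O$, there is a function $u$ with $1-u\in\mathcal F_c$ and $u(O)\le6\eta$, such that $u(X)=u_*(X)$ whenever $|X\cap O|\le1$.*

*Proof.* See Appendix V. ∎

**Theorem 1.** *For every $c>1$ there are positive constants $\epsilon_0$, $k_0$, and $C$ such that, for all $0\le\epsilon\le\epsilon_0$, $k\ge k_0$, and $n\ge k^6$,*
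$$
\frac1C\,n\min\Big\{k,\frac1\epsilon\Big\}\le D_c(n,k,\epsilon)\le C\,n\min\Big\{k,\frac1\epsilon\Big\}.
$$

*Proof.* The upper bound follows from Proposition 2. For the lower bound, choose $\epsilon_0$ and $k_0$ so that the standing assumptions of this section hold. Consider a deterministic scheme. At the cost of one more query, we may assume that it queries its output $\hat S$. Suppose that it always makes at most $q$ queries, where
$$
q\le\frac{q_0k}{12R}. \tag{5}
$$
Then $q\le nk$. Run the scheme against Algorithm 1 for at most $q$ queries. Take $O$ and $u$ from Lemmas 2 and 3, and define
$$
f(X)=1-\max\{u(X),1/k\}+|X|/k^2 .
$$

*The function is admissible.* We have $f(\emptyset)=0$ and
$$
\partial_jf(X)=\min\big\{-\partial_ju(X),\ (u(X)-1/k)_+\big\}+1/k^2 .
$$
When $X$ is enlarged, the first entry of the minimum grows by a factor of at most $c$, and the second does not grow. Hence $f\in\mathcal F_c$.

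*All answers are values of $f$.* Let $Q$ be a recorded query, answered when the released windows were $\mathcal I$. Part 2 of Lemma 1 gives $u_{\mathcal I}(Q)=u_*(Q)$. Since $|Q\cap O|\le1$, this equals $u(Q)$.

If instead $|Q|>K$, then $|Q\setminus O|\ge2ck\ln k$. By (4),
$$
u(Q)\le u(Q\setminus O)=u_*(Q\setminus O)\le e^{-\gamma|Q\setminus O|/(2k)}\le1/k .
$$
So the answer is $f(Q)$ in both cases. The interaction is therefore the run of the scheme on $f$, and it ends within $q$ queries.

*The output is poor.* Each query is near at most three windows. So at most $3q/q_0$ windows have been released when $\hat S$ is answered, and (5) gives $B_{\mathcal I}(\hat S)\le k/4$. Since $\gamma\lambda=100\eta$,
$$
u(\hat S)\ge e^{-\gamma(1-\lambda/4)}\ge e^{-\gamma}(1+25\eta)\ge e^{-\gamma}+9\eta .
$$
It follows that $f(\hat S)\le1-e^{-\gamma}-8\eta$. On the other hand, $\mathrm{OPT}\ge f(O)\ge1-6\eta$, and so
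$$
(1-e^{-\gamma}-\epsilon)\,\mathrm{OPT}\ge1-e^{-\gamma}-7\eta>f(\hat S).
$$

Thus a scheme with the required guarantee violates (5). Using $q_0\ge n/(3200s)$ and $R\le2s\lambda k$, we obtain
$$
D_c(n,k,\epsilon)+1>\frac{n}{76800\,s^2\lambda}\ge\frac{n\min\{k,1/\epsilon\}}{10^7\,c\,s^2}. \tag{6}
$$
Since $s$ depends only on $c$, the theorem follows. ∎

Together with Propositions 1 and 2, the theorem gives the following statement about estimation error. Here $\mathrm{MSE}_o$ is the least MSE attainable with $k$ sensors.

**Corollary 1.** *Fix $c>1$, let $\alpha=1-e^{-1/c}$, and let $k\ge k_0$ and $n\ge k^6$. Consider networks of vector-valued sensors, with unrestricted state dimension, whose objective (1) lies in $\mathcal F_c$. Every deterministic scheme that guarantees*
$$
\mathrm{MSE}_S\le\alpha\,\mathrm{MSE}_o+(1-\alpha)\,\mathrm{Tr}(\mathbf P)
$$
*on all such networks makes $\Omega(nk)$ queries in the worst case. Randomized greedy selection meets this bound in expectation with $O(n\log k)$ queries.*

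*Remark 1:* The curvature may tend to one. For $1<c\le2$, condition (2) holds once $\min\{k,1/\epsilon\}\ge C'/(c-1)$ for an absolute constant $C'$, and the other largeness requirements on $k$ are absolute. Bound (6) is then $\Omega\big((c-1)^2n\min\{k,1/\epsilon\}\big)$ with an absolute constant. For example, with $c=1+1/\ln k$ and $\epsilon=0$, it gives $\Omega(nk/\log^2k)$.

*Remark 2:* The lower bound concerns access through values of the objective. It does not restrict a method that reads $\mathbf P$ and $\mathbf H_j$ directly. The state built in Proposition 1 has dimension exponential in $n$, and we do not prove the lower bound for the scalar sensors considered in [5].

## V. Conclusion

For objectives with element-wise curvature at most a fixed $c>1$, we showed that the deterministic query complexity of the ratio $1-e^{-1/c}-\epsilon$ is $\Theta(n\min\{k,1/\epsilon\})$, provided that $\epsilon$ is small, $k$ is large, and $n\ge k^6$. In this regime greedy selection is optimal, up to a constant factor, among deterministic schemes with ratio $1-e^{-1/c}$. Random sampling improves on all of them by a factor of $\Omega(k/\log k)$.

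Our argument uses $c>1$ to absorb the fluctuations caused by the bonuses, and it gives no bound at $c=1$. It also does not treat budgets proportional to $n$, scalar sensors, or states of polynomial dimension.

## Appendix I: Proof of Proposition 1

View set functions that vanish at $\emptyset$ as points of $\mathbb R^{2^n-1}$, and let $\mathcal M$ be the set of those of the form (1). Stacking independent systems adds their objectives. Replacing $(\mathbf P,\mathbf H_j)$ by $(t\mathbf P,\mathbf H_j/\sqrt t)$ multiplies the objective by $t>0$. Hence $\mathcal M$ is a convex cone.

Every nondecreasing function is a nonnegative combination of indicators of nonempty upward-closed families $\mathcal U$ with $\emptyset\notin\mathcal U$, namely its superlevel sets. We show that each such indicator lies in the closure of $\mathcal M$.

Let $L\to\infty$. The state consists of independent coordinates $z\sim\mathcal N(0,1)$ and $\xi_{A,j}\sim\mathcal N(0,L^{-2})$, for $A\in\mathcal U$ and $j\in A$. For each $A\in\mathcal U$ containing $j$, sensor $j$ measures
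$$
Lz+L^3\Big(\xi_{A,j}-\frac1{|A|}\sum_{l\in A}\xi_{A,l}\Big)
$$
in unit noise. The coordinates $\xi_{A,j}$ contribute $o(1)$ to the objective.

If $S\in\mathcal U$, the measurements with $A=S$ average to $Lz$ plus noise of variance at most one. Hence $f(S)\to1$.

If $S\notin\mathcal U$, then $A\cap S\ne A$ for every $A\in\mathcal U$. Proper principal submatrices of $\mathbf I-\mathbf 1\mathbf 1^\top/|A|$ have eigenvalues at least $1/n$. So $Lz$ is observed through an independent disturbance with covariance at least $(L^4/n)\mathbf I$, and $f(S)\to0$.

The closure of $\mathcal M$ therefore contains all nondecreasing functions, and a strictly increasing function lies in its interior. A convex set in finite dimension has the same interior as its closure [17, Thm. 6.3], which proves the claim.

The same argument applies to the cone generated by the systems just described. By Carathéodory's theorem, $2^n-1$ of them suffice, so the state has dimension $2^{O(n)}$. ∎

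## Appendix II: Proof of Proposition 2

Let $O^\star$ be optimal. Adding its sensors to $S$ one at a time shows that, for any sets $S_o\subseteq S$,
$$
\mathrm{OPT}-f(S)\le c\sum_{o\in O^\star\setminus S}\partial_of(S_o). \tag{7}
$$
Hence each greedy step closes at least a fraction $1/(ck)$ of the gap to $\mathrm{OPT}$. This proves part 1.

For part 2, sample $\lceil(n/k)\ln(1/\delta)\rceil$ unselected sensors uniformly, or all of them if fewer remain. The best sampled gain has expectation at least $\frac{1-\delta}{k}\sum_{o\in O^\star\setminus S}\partial_of(S)$; see [6] and [5, Lemma 3]. By (7), the expected final gap is at most $(1-x)^k\,\mathrm{OPT}$, where $x=(1-\delta)/(ck)$. For $\delta=1/(4ck)$,
$$
-k\ln(1-x)\ge\frac{1-\delta}{c}+\frac{(1-\delta)^2}{2c^2k}\ge\frac1c .
$$

For part 3, we first estimate $\mathrm{OPT}$. Start from $A=\emptyset$, scan the sensors once, and add $j$ whenever $\partial_jf(A)\ge f(A)/k$. Let $v$ be the final value of $f(A)$. By (7), $\mathrm{OPT}\le(1+c)v$.

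If $|A|\le k$, then $v\le\mathrm{OPT}$. Otherwise let $A'$ be the last $k$ sensors added. Then $v\ge2f(A\setminus A')$, and the curvature bound gives $v-f(A\setminus A')\le cf(A')$. In both cases $v\le2c\,\mathrm{OPT}$.

Now start from $S=\emptyset$ and make passes with thresholds $\tau=(2v/k)(1-\epsilon)^i$, for $i=0,1,\dots$. In each pass, add every sensor whose current gain is at least $\tau$. Stop when $|S|=k$, or after the first pass with $\tau\le v/(6c^2k)$. There are $O(1/\epsilon)$ passes.

Each added sensor closes at least a fraction $(1-\epsilon)/(ck)$ of the gap. In the first pass this holds because $\tau\ge\mathrm{OPT}/(ck)$. Later it follows from (7), with $S_o$ the set at which $o$ was rejected in the preceding pass.

If $|S|=k$, the ratio is therefore at least $1-e^{-(1-\epsilon)/c}\ge1-e^{-1/c}-\epsilon$. Otherwise (7) bounds the final gap by $ck\tau\le\mathrm{OPT}/3$, which also suffices. ∎

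## Appendix III: Proof of Lemma 1

Write $a=a_i$. The definitions give
$$
|\partial_j\Gamma|\le1,\qquad \partial_jM\in\{0,1\},\qquad M(X)\le|X| .
$$
Moreover, $M(Q)\ge|Q|-s$ for every query $Q$ recorded before the release.

*Part 1.* There are at most $nkK/d=n/800$ heavy sensors. At its release the window has at most $q_0$ near queries, and each adds at most $2s$ sensors to $Z_i$. Hence $|Z_i|\le n/400$. Each of the four terms in (3) is nonnegative and changes by at most one when a sensor is added. The same is true of their minimum.

*Part 2.* If $|Q|\le a$, the second term of (3) is zero. If $Q$ is near the window, then $\Gamma(Q)=0$ and hence $\Psi(Q)=0$. If $|Q|>a+3R$, then $M(Q)\ge|Q|-s\ge a+2R$ and hence $\Phi(Q)=0$.

*Part 3.* For $|X|<a$, both $B_i(X)$ and $B_i(X+j)$ vanish. For $|X|\ge a+4R$, the second and third terms of (3) are at least $R$. If also $M(X)<a+2R$, then $|X|-M(X)-s\ge R$. Therefore, for all $|X|\ge a+4R$,
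$$
B_i(X)=\min\{R,\ (|X|-M(X)-s)_+\}.
$$
This expression is nondecreasing in $X$.

*Part 4.* Let $j$ be $i$-free at $X$. Put $X'=(X+j)\setminus Z_i$, and let $D\in\mathcal D$ attain $\Gamma(X+j)$.

Suppose that $j\in D$. Comparison with $\emptyset\in\mathcal D$ gives $|X'\triangle D|\le|X'|$, so $|X'\cap D|\ge|D|/2>s$. Since $D$ is a clique, $X$ contains $s$ neighbors of $j$, a contradiction. Hence $j\notin D$, and
$$
\Gamma(X+j)=|(X\setminus Z_i)\triangle D|+1\ge\Gamma(X)+1 .
$$
Thus $\partial_j\Gamma(X)=1$.

Next suppose that $\partial_jM(X)=1$. Since $j\notin Y$, some recorded query $Q\ni j$ has more than $s$ sensors in $(X+j)\setminus Y$. These form a clique, which gives the same contradiction. Thus $\partial_jM(X)=0$.

Consequently no term of (3) decreases when $j$ is added.

Finally, on sets of size between $a$ and $a+R$ we have $\Phi\ge R$ and $\Psi=\Gamma$. There $B_i(X)=\min\{|X|-a,\Gamma(X)\}$. If $a\le|X|<a+R$, adding $j$ increases both entries by one. ∎

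## Appendix IV: Proof of Lemma 2

Choose $O$ uniformly among the $k$-subsets of $[n]$. Any $r$ given sensors all lie in $O$ with probability at most $(k/n)^r$.

The probability that some recorded query contains two members of $O$ is at most
$$
nk\,(Kk/n)^2=O(k^{-1}\log^2k).
$$
The probability that some sensor has four neighbors in $O$ is at most
$$
n\,(dKk/n)^4=O(k^{-2}\log^8k).
$$
Both estimates use $n\ge k^6$.

Finally, $|O\cap Z_i|$ has mean at most $k/400$. By Hoeffding's inequality for sampling without replacement [18], it exceeds $k/200$ with probability at most $\exp(-2k/400^2)$. There are at most $k$ windows. For large $k$, the total failure probability is less than one. ∎

## Appendix V: Proof of Lemma 3

Throughout, $S$ and $S'$ denote subsets of $[n]\setminus O$, and $T$ and $T'$ denote subsets of $O$.

*Step 1: the gains under $u_*$.* Let
$$
p_j(X)=1-\frac{u_*(X+j)}{u_*(X)},\qquad y_j(X)=1-\frac\lambda2+\lambda\,\partial_jB_*(X),
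$$
so that $p_j=1-e^{-\gamma y_j/k}$.

A given size lies in at most four of the intervals $[a_i,a_i+4R)$. Lemma 1 therefore gives $-4\le\partial_jB_*\le W+1$, and
$$
|y_j-1|\le\lambda(W+5)\le1/s+6\lambda .
$$
Since $x-x^2/2\le1-e^{-x}\le x$ for $x\ge0$, and $2/k\le\lambda/50$,
$$
y_j-\lambda/50\le ck\,p_j\le y_j. \tag{8}
$$
With (2), this gives, for all $X$ and $j\notin X$,
$$
|ck\,p_j(X)-1|\le2/s\le\beta. \tag{9}
$$

*Step 2: few members of $O$ miss the bonus.* Let $\chi_i(\ell)$ equal $1$ on $[a_i,a_i+4R]$, vanish outside $(a_i-R,a_i+5R)$, and be linear in between. For $o\in O$, define
$$
b_o(S)=\sum_i\chi_i(|S|)\Big(\mathbb 1[o\in Z_i]+\min\Big\{1,\frac{|S\cap N(o)|}{s}\Big\}\Big).
$$
Let $\bar b=\frac1k\sum_{o\in O}b_o$. At most six of the $\chi_i$ are nonzero at any size, so $0\le b_o\le12$.

We claim that
$$
\partial_oB_*(S)\ge1-5b_o(S). \tag{10}
$$
If $o$ is not $i$-free at $S$ for some $i$ with $a_i\le|S|<a_i+4R$, then $b_o(S)\ge1$, and (10) follows from $\partial_oB_*\ge-4$. Otherwise, parts 3 and 4 of Lemma 1 show that no summand of $B_*$ decreases. One summand increases by one: the bonus of the window containing $|S|$ if $|S|<k$, and $(|S|-k)_+$ if $|S|\ge k$. This proves (10).

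All $\chi_i(|S|)$ vanish when $|S|>2k$. For $|S|\le2k$, Lemma 2 gives $\sum_o|S\cap N(o)|\le6k$. Hence, for every $S$,
$$
\bar b(S)\le6\Big(\frac1{200}+\frac6s\Big)\le\frac1{20}. \tag{11}
$$

When a sensor $j\notin O$ is added to $S$, at most two of the $\chi_i$ change, each by $1/R$. So
$$
-\frac4R\le\partial_jb_o(S)\le\frac4R+\frac6s\,\mathbb 1[j\in N(o)]. \tag{12}
$$
Averaging over $O$ gives $|\partial_j\bar b|\le4/R+18/(sk)\le5/R$.

*Step 3: weights for the hidden sensors.* Define
$$
w_o(S)=\frac1k\Big[1-4\eta+5\lambda\big(\bar b(S)-b_o(S)\big)\Big].
$$
Then
$$
\sum_{o\in O}w_o(S)=1-4\eta,\qquad |k\,w_o(S)-1|\le61\lambda\le\beta. \tag{13}
$$
By (8) and (10), $ck\,p_o(S)\ge1+\lambda/4-5\lambda b_o(S)$. With (11), this gives
$$
w_o(S)\le c\,p_o(S). \tag{14}
$$
From (12) and $\lambda/R\le1/(sk)$, we obtain, for $j\notin O$,
$$
-\frac{45}{sk^2}-\frac{30\lambda}{sk}\,\mathbb 1[j\in N(o)]\le\partial_jw_o(S)\le\frac{45}{sk^2}. \tag{15}
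$$
Adding $j$ thus multiplies $w_o$ by at most $1+90/(sk)$. By (9), it multiplies $u_*$ by at most $1-\gamma/(2k)$. Since $90/s\le\gamma/2$,
$$
u_*(S')\,w_o(S')\le u_*(S)\,w_o(S)\qquad\text{for }S\subseteq S'. \tag{16}
$$

*Step 4: the function $u$.* Let
$$
V_T(S)=1+\frac{12\beta}{k}-\sum_{o\in T}w_o(S)=\frac{12\beta}{k}+4\eta+\sum_{o\in O\setminus T}w_o(S).
$$
Define
$$
u(S\cup T)=\begin{cases}u_*(S\cup T),&|T|\le1,\\ u_*(S)\,V_T(S),&|T|\ge2.\end{cases}
$$
Then $u>0$, $u(\emptyset)=1$, and $u(O)=12\beta/k+4\eta\le6\eta$.

Write $\Delta_j=-\partial_ju$. It remains to show that $0<\Delta_j(X')\le c\,\Delta_j(X)$ whenever $X\subseteq X'$ and $j\notin X'$.

*Step 5: sensors in $O$.* Let $o\in O\setminus T$. The ratio $\Delta_o(S\cup T)/u_*(S)$ equals $p_o(S)$ if $T=\emptyset$, and $w_o(S)$ if $|T|\ge2$. If $T=\{o'\}$, it equals
$$
w_o(S)+w_{o'}(S)-p_{o'}(S)-12\beta/k .
$$
By (9) and (13), $k$ times this quantity is within $3\beta$ of
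$$
2-\gamma-12\beta=\gamma+4\beta=1-4\beta .
$$
It therefore lies in $[\gamma+\beta,\,1-\beta]$, and hence between $k\,p_o(S)$ and $k\,w_o(S)$. In all three cases,
$$
0<u_*(S)\,p_o(S)\le\Delta_o(S\cup T)\le u_*(S)\,w_o(S).
$$
For $S\subseteq S'$ and $T\subseteq T'$ with $o\notin T'$, inequalities (16) and (14) now give
$$
\Delta_o(S'\cup T')\le u_*(S)\,w_o(S)\le c\,u_*(S)\,p_o(S)\le c\,\Delta_o(S\cup T).
$$

*Step 6: sensors outside $O$.* Let $j\notin O\cup S$ and $r=k-|T|$. By (13), $V_T\ge r/(2k)+4\eta$. Since $j$ has at most three neighbors in $O$, (15) gives
$$
|\partial_jV_T(S)|\le\frac{45r}{sk^2}+\frac{90\lambda}{sk}\le\frac{\beta\gamma}{k}\,V_T(S).
$$
The last step uses $4\eta=\gamma\lambda/25$ and $s\ge2250/(\beta\gamma^2)$.

Let $X=S\cup T$. If $|T|\le1$, then $\Delta_j(X)/u(X)=p_j(X)$. If $|T|\ge2$, then
$$
\frac{\Delta_j(X)}{u(X)}=p_j(S)-\big(1-p_j(S)\big)\frac{\partial_jV_T(S)}{V_T(S)} .
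$$
In both cases, (9) yields
$$
(1-2\beta)\frac\gamma k\le\frac{\Delta_j(X)}{u(X)}\le(1+2\beta)\frac\gamma k .
$$
Together with Step 5, this shows that $u$ is strictly decreasing. Consequently, for $X\subseteq X'$,
$$
\frac{\Delta_j(X')}{\Delta_j(X)}\le\frac{1+2\beta}{1-2\beta}\le\frac1{1-8\beta}=c .
$$
Thus $1-u\in\mathcal F_c$. ∎

## References

[1] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[2] M. Shamaiah, S. Banerjee, and H. Vikalo, "Greedy sensor selection: Leveraging submodularity," in *Proc. IEEE CDC*, 2010.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[4] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

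[5] A. Hashemi, M. Ghasemi, H. Vikalo, and U. Topcu, "A randomized greedy algorithm for near-optimal sensor scheduling in large-scale sensor networks," arXiv:1709.08823, 2017.

[6] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," in *Proc. AAAI*, 2015.

[7] R. Khanna, E. Elenberg, A. G. Dimakis, S. Negahban, and J. Ghosh, "Scalable greedy feature selection via weak submodularity," arXiv:1703.02723, 2017.

[8] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," in *Proc. SODA*, 2014.

[9] A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai, "Fast maximization of non-submodular, monotonic functions on the integer lattice," in *Proc. ICML*, 2018.

[10] A. Kuhnle, "Quick streaming algorithms for maximization of monotone submodular functions in linear time," arXiv:2009.04979, 2020.

[11] W. Li, M. Feldman, E. Kazemi, and A. Karbasi, "Submodular maximization in clean linear time," in *Proc. NeurIPS*, 2022; arXiv:2006.09327.

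[12] B. Peng and A. Rubinstein, "A near linear query lower bound for submodular maximization," in *Proc. ICML*, 2025.

[13] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, vol. 3, 1978.

[14] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *Proc. ICML*, 2019.

[15] W. Li, P. Liu, and J. Vondrák, "A polynomial lower bound on adaptive complexity of submodular maximization," arXiv:2002.09130, 2020.

[16] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," in *Proc. IEEE Globecom*, 1987.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
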